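# The Minimax Regret of Bandit Optimization with Globally Bounded Perturbations to Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hatano and Takimoto considered bandit optimization on the $d$-dimensional ball when each loss is a convex $\beta$-smooth function plus a perturbation. The perturbations are chosen after the action and have total size at most $C$. They proved expected regret $\widetilde O(dT^{2/3}+\sqrt{dC}\,T^{2/3})$. We determine the minimax regret of this problem for all $d,T,C$ and $\beta$, up to powers of $\log T$. With $X=d\sqrt T+\sqrt d\,C$, it is
$$\min\Big\{T,\ \sqrt{TX},\ X+(\beta TX^2)^{1/3},\ \sqrt d\,X\Big\}.$$
The upper bound holds with high probability, even when the convex components are chosen adaptively. The lower bound uses oblivious convex components.

**Keywords:** Bandit optimization, minimax regret, smooth convex losses, globally bounded perturbations

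## 1 Introduction

In bandit convex optimization (BCO), a player repeatedly picks a point and learns only the value of the current convex loss at that point. Measured losses are seldom exactly convex, so it is important to know how much a departure from convexity costs.

Cheng, Hatano and Takimoto [5] posed this question for losses
$$f_t=h_t+\sigma_t,\qquad \sum_{t=1}^T\sup_x|\sigma_t(x)|\le C,$$
on a Euclidean ball. Here $h_t$ is convex, Lipschitz and $\beta$-smooth, and $\sigma_t$ may depend on the current action. For constant $\beta$, their algorithm SS-SCRiBLe has expected regret $\widetilde O(dT^{2/3}+\sqrt{dC}\,T^{2/3})$. This bound becomes trivial at $C=T^{2/3}/d$.

Results for linear bandits on general action sets [7, 13] suggest that such perturbations should cost $dC$. We show that in the present problem this is correct only for small budgets. For $\beta=1$, the cost of the perturbations is, up to logarithms,
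$$dC\ \text{ if } C\le T/d^2,\qquad (dT)^{1/3}C^{2/3}\ \text{ if } T/d^2\le C\le T/\sqrt d,\qquad T\ \text{ otherwise}.$$
For example, when $C=T/d$ and $T\ge d^3$, every bound containing $dC$ is trivial, whereas the minimax regret is $\widetilde\Theta(T/d^{1/3})$.

The difficulty in the upper bound is that a perturbation is magnified by the local-norm distance from the iterate to the comparator. We cancel this effect with a bonus whose cost on the ball does not grow with $d$. The difficulty in the lower bound is to hide a distant comparator while keeping the losses smooth.

The paper makes three contributions.

- **An algorithm that goes below $dC$.** It has regret $\widetilde O(\min\{\sqrt{TX},\,X+(\beta TX^2)^{1/3}\})$ and uses $O(d)$ operations per round. For affine $h_t$ the bound is $\widetilde O(d\sqrt T+\sqrt d\,C)$, which improves the budget term of [7] by $\sqrt d$ on the ball.
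- **A lower bound for every smoothness and budget.** Already for $C=0$ and $\beta=1$, it shows that the rate $(dT)^{2/3}$ of Saha and Tewari [16] is optimal up to logarithms throughout $d^2\le T\le d^5$.
- **The complete minimax rate.** A second algorithm with the same update rule covers the remaining range, so the upper and lower bounds match everywhere.

## 2 Related Work

**Bandit convex optimization.** Without perturbations, the known upper bounds on the ball are $\sqrt d\,T^{3/4}$ for Lipschitz losses [8], $(dT)^{2/3}$ for smooth losses [16], and $d\sqrt T$ for linear losses [1]. Following [4, 9], Bakhtiari et al. [2] obtained $d^{3/2}\sqrt T$ for general convex losses. Our upper bound recovers these rates at $C=0$.

Rajaraman and Han [14] proved the lower bound $\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\}$ for a fixed Lipschitz loss and $T\gtrsim d^2$. He and Zhang [10, Section 2.3] report a lower bound of order $d^{3/2}\sqrt T/\log d$ on regret quantiles, which they attribute to mt0-svg. We therefore claim no novelty for the exponent $3/2$ itself.

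**Perturbed linear losses.** Cheng et al. [6] studied the linear version of the model. Liu et al. [13] obtained $d\sqrt T+\sqrt d\,C$ when the perturbation is fixed before the action, and $d^{3/2}\sqrt T+dC$ when it is chosen afterwards. Di and Gu [7] improved the latter to $d\sqrt T+dC$, which is optimal for worst-case action sets.

**Approximately convex minimization.** For offline minimization of one nonsmooth function to accuracy $\epsilon$, the error tolerable with polynomially many queries is about $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ [15, 18]. Our rate at $\beta=\infty$ is consistent with this threshold. The factor $\sqrt d$ in the bias of spherical smoothing is also known offline [11].

**Ideas taken from earlier work.** The lifted log-determinant regularizer is due to Zimmert and Lattimore [19], and the monotone matrix bonus to Liu et al. [13]. Our second algorithm combines these with the extension, Gaussian surrogates, focus regions and restarts of [4, 9, 2]. The lower bound uses a testing argument of Shamir [17] and the hidden direction of [15, 18]. Its valley construction is a smooth relative of the hidden-minimizer functions of [3].

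**Table 1.** Regret on the unit ball with post-action perturbations, omitting logarithms.

| Convex component | Reference | Regret |
|---|---|---|
| Linear | [7] | $d\sqrt T+dC$ |
| Affine | This paper, tight | $\min\{T,X\}$ |
| Smooth, $\beta=1$ | [5] | $dT^{2/3}+\sqrt{dC}\,T^{2/3}$ |
| Smooth, $\beta=1$ | This paper, tight | $\min\{T,(TX^2)^{1/3},\sqrt d\,X\}$ |
| Convex, $C=0$ only | [2] | $d^{3/2}\sqrt T$ |
| Lipschitz convex | This paper, tight | $\min\{T,\sqrt{TX},\sqrt d\,X\}$ |

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^d$, let $T\ge2$, and put
$$X=d\sqrt T+\sqrt d\,C,\qquad \Psi=\min\big\{T,\ \sqrt{TX},\ X+(\beta TX^2)^{1/3},\ \sqrt d\,X\big\}.$$
For a confidence level $\delta\in(0,1)$, let $\ell=\log(eT/\delta)$. The expectation $\mathbb E_t$ conditions on $h_t$ and on everything before the player's random draw in round $t$. For a symmetric matrix $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues with zero.

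The algorithms use a sufficiently large absolute constant $\kappa$. Constants hidden in $O(\cdot)$ within the proofs do not depend on $\kappa$.

### 3.2 The log-determinant barrier

Fix $\nu>0$. For symmetric $N\times N$ matrices, define
$$\operatorname{tr}_\nu M=\tfrac\nu N\operatorname{tr}M,\qquad \langle M,M'\rangle=\operatorname{tr}_\nu(MM'),\qquad \mathcal R(Z)=-\operatorname{tr}_\nu\log Z .$$
We use $\mathcal R$ on two compact convex sets.

**Points.** Let $N=2^d$ and $\nu=2$. Define the Clifford matrices
$$\Gamma(x)=\sum_{i=1}^d x_i\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)}.$$
They are symmetric and traceless, and
$$\Gamma(x)\Gamma(x')+\Gamma(x')\Gamma(x)=2(x^\top x')I.\tag{1}$$
Put $Z(x)=I+\Gamma(x)$ and $\mathcal Z_1=\{Z(x):\|x\|\le1-1/T\}$. The eigenvalues of $Z(x)$ are $1\pm\|x\|$, with equal multiplicities. Hence $\mathcal R(Z(x))=-\log(1-\|x\|^2)$, the barrier used in [5].

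**Means and covariances.** Let $N=\nu=d+1$ and
$$Z(x,S)=\begin{pmatrix}S+xx^\top&x\\x^\top&1\end{pmatrix},\qquad \mathcal Z_2=\{Z(x,S):S\succeq T^{-2}I,\ \operatorname{tr}S+\|x\|^2\le2\}.$$
This set is convex, since its constraints read $Z\succeq\operatorname{diag}(T^{-2}I,0)$ and $\operatorname{tr}Z\le3$. For $Z=Z(x,S)\in\mathcal Z_2$, block inversion gives
$$\operatorname{tr}Z^{-1}\le(d+3)T^2,\qquad (w,1)^\top Z^{-1}(w,1)=1+\|S^{-1/2}(w-x)\|^2.\tag{2}$$

### 3.3 Problem Setting

A differentiable function $h$ is *$\beta$-smooth* if $h(y)\le h(x)+\nabla h(x)^\top(y-x)+\frac\beta2\|y-x\|^2$ for all $x,y$. We allow $\beta\in[0,\infty]$, where $\beta=\infty$ imposes no condition. Round $t$ has three steps.

1. The adversary secretly fixes a convex, $1$-Lipschitz, $\beta$-smooth function $h_t:\mathcal K\to[-1,1]$.
2. The player picks $y_t\in\mathcal K$.
3. Knowing $y_t$, the adversary picks $\sigma_t:\mathcal K\to\mathbb R$ such that $f_t=h_t+\sigma_t$ satisfies $|f_t|\le1$. The player observes $f_t(y_t)$.

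On every path, $\sum_t\sup_x|\sigma_t(x)|\le C$. The player knows $T$, $\beta$ and, as in [5], the budget $C$. The convex components are *oblivious* if they are fixed in advance, as in [5], and *adaptive* if they may depend on earlier rounds. The regret is
$$\operatorname{Reg}_T=\sum_{t=1}^Tf_t(y_t)-\inf_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$

The setting of [5] has radius $D$, Lipschitz constant $G$ and $|f_t|\le L$. It reduces to ours as follows. Shift $h_t$ by the constant of least magnitude that makes $|h_t(0)|\le L+GD$. This does not increase $|\sigma_t|$, and afterwards $|h_t|\le M:=L+2GD$. Rescaling replaces $(\beta,C)$ by $(\beta D^2/M,\,C/M)$ and divides the regret by $M$.

## 4 Main Results

We first give an update rule, then two algorithms that use it, and then the theorems.

### 4.1 Following the regularized leader with a bonus

Given a set $\mathcal Z$, a rate $\eta$ and symmetric loss matrices $Q_t$, set $B_0=I/3$ and
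$$\begin{aligned}
Z_t&=\arg\min_{Z\in\mathcal Z}\Big\{\Big\langle\eta\sum_{s<t}Q_s-\tfrac14(B_{t-1}-B_0),\,Z\Big\rangle+\mathcal R(Z)\Big\},\\
B_t&=B_{t-1}+Z_t^{-1/2}\big(I-Z_t^{1/2}B_{t-1}Z_t^{1/2}\big)_+Z_t^{-1/2}.
\end{aligned}\tag{3}$$
The matrix $B_t$ dominates $Z_1^{-1},\dots,Z_t^{-1}$. It therefore rewards each comparator according to its largest local distance from the iterates.

**Algorithm 1 (Scaled SCRiBLe with a bonus).** The input is $b\in(0,1/3]$. Use $\mathcal Z_1$ and $\eta=b/(\kappa\ell X)$. In round $t$:

1. Compute $Z_t=Z(x_t)$ and $B_t$ by (3). Put $S_t=(1-\|x_t\|^2)(I-x_tx_t^\top)$.
2. Draw $u_t$ uniformly from the unit sphere and play $y_t=x_t+bS_t^{1/2}u_t$.
3. Put $g_t=\frac db f_t(y_t)S_t^{-1/2}u_t$ and $Q_t=\frac12\big(\Gamma(g_t)-(g_t^\top x_t)I\big)$.

The large matrices need not be formed. By (1), the matrices $aI+\Gamma(x)$ are closed under spectral functions and under $(M,M')\mapsto MM'M$. These operations take $O(d)$ steps on the coordinates $(a,x)$, and the minimization in (3) has a closed form.

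**Difference from SS-SCRiBLe.** SS-SCRiBLe bounds the local distance to the comparator by staying away from the boundary, and it pays for that margin in every round. Algorithm 1 keeps a margin of only $1/T$ and cancels the distance with the bonus. The bonus costs $O(\nu\ell/\eta)$. The usual lifting has $\nu=d+1$, whereas the Clifford representation has $\nu=2$.

### 4.2 Learning the curvature

When $\beta T$ is large compared with $d^{3/2}X$ and $T$ is large compared with $dX$, it is better to learn the exploration covariance too. Set
$$\lambda=\frac1{\kappa^2d\ell^2},\qquad\theta=30\lambda,\qquad W=\kappa^3\ell^3\sqrt d\,X,\qquad\bar\rho=\kappa d\ell,$$
and define
$$\begin{aligned}
q(u,v)&=u^\top v+3\lambda\big((u^\top v)^2-\|v\|^2\big),\\
p(u,v)&=\tfrac1\theta\Big(1-\exp\min\big\{1,\ \theta u^\top v-\tfrac12\theta^2\|v\|^2\big\}\Big)+3(\|u\|^2-d).
\end{aligned}$$

**Algorithm 2 (Gaussian version with restarts).** If $W>T$, play $0$ throughout. Otherwise use $\mathcal Z_2$ and $\eta=d\ell/W$. Rule (3) and the round counter start afresh in each epoch. In round $n$ of an epoch:

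1. Compute $Z_n=Z(x_n,S_n)$ and $B_n$ by (3). Put $v_n(w)=(\lambda S_n)^{-1/2}(w-x_n)$.
2. Draw $u_n\sim N(0,I)$. Put $\tilde y_n=x_n+(\lambda S_n)^{1/2}u_n$ and $\pi_n=\max\{1,\|\tilde y_n\|\}$. Play $y_n=\tilde y_n/\pi_n$.
3. Put $\chi_n=\mathbf 1\{\lambda\|u_n\|^2\le1\}$ and $Y_n=\chi_n\big(\pi_nf_n(y_n)+2(\pi_n-1)\big)$.
4. Define $Q_n$ by $(w,1)^\top Q_n(w,1)=Y_n\,q(u_n,v_n(w))$ for all $w$.
5. Let
$$\rho_n(w)=\max_{t\le n}\|S_t^{-1/2}(w-x_t)\|^2,\qquad \widehat R_n(w)=\sum_{t\le n}Y_t\,p(u_t,v_t(w)).$$
End the epoch unless some $w\in\mathcal K$ has $\rho_n(w)\le\bar\rho$ and $\widehat R_n(w)\ge-2W$.

We make no running-time claim for step 5.

**Theorem 1.** *Against adaptive convex components, each of the following holds with probability at least $1-\delta$.*

*(a) Algorithm 1 has $\operatorname{Reg}_T=O\big(\ell^2X/b+T\min\{b,\beta b^2\}\big)$.*

*(b) Algorithm 2 has $\operatorname{Reg}_T=O(\ell^3\sqrt d\,X)$.*

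*Choosing the algorithm and $b$ from $(d,T,C,\beta)$ gives $\operatorname{Reg}_T=O(\ell^3\Psi)$ with probability at least $1-\delta$. With $\delta=1/T$, the expected regret is $O(\Psi\log^3T)$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $d\ge1$, $T\ge2$, $C\ge0$, $\beta\in[0,\infty]$ and every player, some adversary with oblivious convex components forces*
$$\mathbb E\operatorname{Reg}_T\ge c\,\Psi/\log(eT).$$

## 5 Technical Lemmas and Proofs of the Main Theorems

### 5.1 Useful lemmas

The lemmas are proved in Appendix A. The first two serve both algorithms.

**Lemma 1.** *Suppose $\gamma I\preceq Z\preceq3I$ on $\mathcal Z$, where $0<\gamma\le1$. Suppose each $M_t=Z_t^{1/2}Q_tZ_t^{1/2}$ satisfies $\|M_t\|_{\rm op}\le m$ and $\operatorname{tr}_\nu M_t^2\le m^2$, where $\eta m\le1/4$. Then for all $n\le T$ and $U\in\mathcal Z$,*
$$\eta\sum_{t\le n}\langle Q_t,Z_t-U\rangle\le2\nu\log\frac{3(T+2)}\gamma+2\eta^2m^2T-\frac14\max_{t\le n+1}\langle Z_t^{-1},U\rangle .$$

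**Lemma 2.** *Let $d\le T$ and $c_0\ge1$. Let $a_t$ and $\xi_t(w)$, for $w\in\mathcal K$, be determined by the end of round $t$. Suppose that $|a_t|\le c_0$, that $\mathbb E_t e^{|\xi_t(w)|/c_0}\le2$, and that $\xi_t$ is $T^{c_0}$-Lipschitz. Let $e_t$ be arbitrary random variables with $|e_t|\le c_0$ and $\sum_t|e_t|\le c_0C$. With probability at least $1-\delta/(8T)$, for all $w\in\mathcal K$ and all intervals $I$ of rounds,*
$$\Big|\sum_{t\in I}\big((a_t+e_t)\xi_t(w)-\mathbb E_t[a_t\xi_t(w)]\big)\Big|\le c_1\ell X/\sqrt d,$$
*where $c_1$ depends only on $c_0$.*

The next lemma is used for Algorithm 1.

**Lemma 3.** *Let $\|x\|<1$, $w\in\mathcal K$, $b\in(0,1/3]$ and $S=(1-\|x\|^2)(I-xx^\top)$.*

1. *If $Q=\frac12(\Gamma(g)-(g^\top x)I)$, then $\langle Q,Z(w)\rangle=g^\top(w-x)$ and $(Z(x)Q)^2=\frac14(g^\top Sg)I$.*
2. *$\langle Z(x)^{-1},Z(w)\rangle\ge2\|S^{-1/2}(w-x)\|$.*
3. *Let $u$ be uniform on the unit sphere and $y=x+bS^{1/2}u$. Then $y\in\mathcal K$. If $h$ is convex, $1$-Lipschitz and $\beta$-smooth, and $\bar g=\frac db\mathbb E[h(y)S^{-1/2}u]$, then*
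$$\mathbb Eh(y)-h(w)\le\bar g^\top(x-w)+2\min\{b,\beta b^2\}.$$

For Algorithm 2 we need versions of the extension and the surrogate of [9].

**Lemma 4.** *Let $h:\mathcal K\to[-1,1]$ be convex and $1$-Lipschitz, and let $\pi(x)=\max\{1,\|x\|\}$. Then*
$$\tilde h(x)=\pi(x)h(x/\pi(x))+2(\pi(x)-1)$$
*is convex and $5$-Lipschitz on $\mathbb R^d$. It equals $h$ on $\mathcal K$, and $\tilde h(x)\ge h(x/\pi(x))$ everywhere.*

**Lemma 5.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $1/T\le\theta\le1/(100d\ell)$. With $u\sim N(0,I)$, put $F(v)=\mathbb E\phi(v+u)$, $H=\nabla^2F(0)$ and*
$$r(v)=\tfrac1\theta\big(F(0)-F(\theta v)\big)+3\operatorname{tr}H .$$
*Then $r$ is concave and $r(v)\ge-\|v\|$. Moreover:*

1. *$F(0)-\phi(v)\le r(v)+1/T$ for every $v$.*
2. *If $\theta^2\|v\|^2\le1/(100\ell)$, then $r(v)\le3\operatorname{tr}H-\nabla F(0)^\top v-\frac\theta{10}v^\top Hv+1/T$.*

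The lower bound is built from the bowls
$$\varphi_a(x)=\epsilon\sqrt{1+\|x-a\|^2/r^2},\qquad \epsilon,r>0.$$
The next lemma cuts a smooth valley from a bowl to a point $w$.

**Lemma 6.** *Let $a,w\in\mathbb R^d$ and $\alpha\ge0$. There is a convex, $(\epsilon/r)$-Lipschitz, $(50\epsilon/r^2)$-smooth function $h$ on $\mathbb R^d$ such that $0\le h\le\varphi_a$, $h(w)\le\alpha+\epsilon/100$, and $h(y)=\varphi_a(y)$ whenever*
$$\varphi_a(y)+\nabla\varphi_a(y)^\top(w-y)\le\alpha.\tag{4}$$

**Lemma 7.** *Let $z$ be uniform on $\{\pm1/\sqrt d\}^d$. Let $\psi_z(y)=-\epsilon z^\top y$, or let $\psi_z=\varphi_{a+rz}$ for a fixed $a$. Suppose $\hat z$ is computed from at most $s^2d^2/(128\epsilon^2)$ adaptive evaluations of $\psi_z$ on $\mathcal K$, each with independent $N(0,s^2)$ noise. Then $\mathbb E\min\{1,\|\hat z-z\|^2\}\ge3/8$.*

### 5.2 Proof of Theorem 1

Since $\operatorname{Reg}_T\le2T$, we may assume $X\le T$, and hence $d\le T$. Apply Lemma 2 with $\xi_t=1$, $a_t=h_t(y_t)$ and $e_t=0$. Together with the budget, this gives
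$$\operatorname{Reg}_T\le\max_{w\in\mathcal K}\sum_{t=1}^T\big(\mathbb E_th_t(y_t)-h_t(w)\big)+O(\ell X).\tag{5}$$
Each part below uses Lemma 2 fewer than $8T$ times. We work on the event that all these applications succeed.

**Part (a).** Put $v_t(w)=S_t^{-1/2}(w-x_t)$ and $\rho(w)=\max_{t\le T}\|v_t(w)\|$. Since $S_t\succeq T^{-2}I$, the map $v_t$ is $T$-Lipschitz and $\rho\le2T$. Let $\bar g_t$ be the vector in Lemma 3(3) for round $t$, and let $\Pi$ be the projection onto $\mathcal K$.

For each $0\le j\le\lceil\log_2(2T)\rceil$, apply Lemma 2 with
$$a_t=h_t(y_t),\qquad e_t=\sigma_t(y_t),\qquad\xi_t(w)=\sqrt d\;u_t^\top\Pi\big(2^{-j}v_t(w)\big).$$
These weights are conditionally $1$-subgaussian, so $c_0$ is absolute. If $2^j\ge\rho(w)$, then
$$g_t^\top(w-x_t)=\frac{2^j\sqrt d}{b}(a_t+e_t)\xi_t(w).$$
Taking the least such $j$ gives, for every $w$,
$$\sum_t(\bar g_t-g_t)^\top(x_t-w)\le\frac{2c_1\ell X}b\,(1+\rho(w))\le\frac{1+\rho(w)}{2\eta},\tag{6}$$
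provided $\kappa\ge4c_1$.

We have $g_t^\top S_tg_t\le d^2/b^2$. By Lemma 3(1), Lemma 1 applies with $m=d/b$ and $\gamma=1/T$, because $\eta m\le1/(\kappa\sqrt T)$. Using also Lemma 3(2), for $\|w\|\le1-1/T$ we get
$$\sum_tg_t^\top(x_t-w)\le\frac{O(\ell)}\eta-\frac{\rho(w)}{2\eta}.\tag{7}$$
The terms in $\rho(w)$ cancel when (6) and (7) are added. Replacing a comparator $w\in\mathcal K$ by $(1-1/T)w$ changes its total convex loss by at most $1$. Lemma 3(3) and (5) now prove (a).

**Part (b).** We may assume $W\le T$. Then $1/\lambda\le T$, and $\theta$ lies in the range required by Lemma 5. Put
$$\phi_t(u)=\tilde h_t\big(x_t+(\lambda S_t)^{1/2}u\big).$$
This function is convex, with Lipschitz constant at most $5\sqrt{2\lambda}\le1$. Let $F_t,H_t,r_t$ be the corresponding objects in Lemma 5. Lemmas 4 and 5(1) give
$$\mathbb E_th_t(y_t)-h_t(w)\le r_t(v_t(w))+1/T\qquad(w\in\mathcal K).\tag{8}$$
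Within an epoch, write $R_n(w)=\sum_{t\le n}r_t(v_t(w))$. This function is concave.

*Step 1: conditional means.* Let $\mathcal V=\{v:\lambda\|v\|^2\le\bar\rho\}$. Thus $\rho_n(w)\le\bar\rho$ means that $v_t(w)\in\mathcal V$ for all $t\le n$. On $\mathcal V$,
$$\theta^2\|v\|^2\le\frac{900}{\kappa\ell}\le\frac1{100\ell},\qquad \lambda\|v\|\le1.$$
Let $U_w=Z(w,T^{-2}I)\in\mathcal Z_2$. The number $\langle Q_t,Z(x,S)\rangle$ is the average of the quadratic in step 4 of the algorithm under $N(x,S)$. Hence $\langle Q_t,Z_t-U_w\rangle=Y_t\,\tilde q_t(u_t,v_t(w))$, where
$$\tilde q_t(u,v)=3\operatorname{tr}\big[(I-T^{-2}S_t^{-1})(uu^\top-I)\big]-q(u,v).$$
Write $Y_t=a_t+e_t$ with $a_t=\chi_t\phi_t(u_t)$. If $\chi_t=1$, then $\|\tilde y_t\|\le\|x_t\|+\sqrt{\operatorname{tr}S_t}\le2$. So $|Y_t|,|a_t|\le4$ and $|e_t|\le2|\sigma_t(y_t)|$.

We use the Gaussian identities
$$\mathbb E[\phi_t(u)u]=\nabla F_t(0),\quad\mathbb E[\phi_t(u)(uu^\top-I)]=H_t,\quad\mathbb E\big[\phi_t(u)e^{\theta u^\top v-\theta^2\|v\|^2/2}\big]=F_t(\theta v).$$
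For $v\in\mathcal V$, the indicator $\chi_t$ and the minimum in $p$ each have an effect with probability at most $e^{-50\ell}$. The products $\phi_tp$ and $\phi_t\tilde q_t$ have second moments $O(\lambda^{-2})=O(T^2)$, with or without that minimum. By Cauchy–Schwarz, the two truncations change their means by $O(1/T)$. Also, integration by parts gives
$$\operatorname{tr}(S_t^{-1}H_t)=\sqrt\lambda\,\mathbb E_t\big[\nabla\tilde h_t(\tilde y_t)^\top S_t^{-1/2}u_t\big]\le5\sqrt{\lambda d}\,T\le T.$$
Since $\theta/10=3\lambda$, these facts and Lemma 5(2) show that for $v\in\mathcal V$,
$$\big|\mathbb E_t[a_tp(u_t,v)]-r_t(v)\big|=O(1/T),\qquad r_t(v)\le\mathbb E_t[a_t\tilde q_t(u_t,v)]+O(1/T).\tag{9}$$

*Step 2: bounds inside the focus region.* Let $\bar v_t(w)$ be the projection of $v_t(w)$ onto $\mathcal V$. Apply Lemma 2, over all $T$ rounds, to the two weights
$$\lambda\chi_t\,p(u_t,\bar v_t(w))\qquad\text{and}\qquad\lambda\chi_t\,\tilde q_t(u_t,\bar v_t(w)).$$
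Both are $O\big(1+\lambda\|u_t\|^2+(\lambda u_t^\top\bar v_t(w))^2\big)$ in absolute value, and both are $T^{O(1)}$-Lipschitz in $w$. Since $\lambda d\le1$ and $\lambda\|\bar v_t\|\le1$, the constant $c_0$ is absolute. After division by $\lambda$, the error in Lemma 2 is $c_1W/\kappa$. By (9), in every epoch and whenever $\rho_n(w)\le\bar\rho$,
$$|\widehat R_n(w)-R_n(w)|\le W,\qquad R_n(w)\le\sum_{t\le n}\langle Q_t,Z_t-U_w\rangle+W.\tag{10}$$

Factor $Z_t=LL^\top$ with $L=\begin{pmatrix}S_t^{1/2}&x_t\\0&1\end{pmatrix}$. Then $Z_t^{1/2}Q_tZ_t^{1/2}$ is orthogonally similar to
$$L^\top Q_tL=Y_t\begin{pmatrix}3(u_tu_t^\top-I)&u_t/(2\sqrt\lambda)\\u_t^\top/(2\sqrt\lambda)&0\end{pmatrix}.$$
Its Frobenius norm is at most $m=28/\lambda$, and $\eta m\le(28/\kappa)\sqrt{d/T}$. Lemma 1, (2) and (10) therefore give a constant $c_2>0$, independent of $\kappa$, such that
$$R_n(w)\le W\Big(c_2-\frac{\rho_{n+1}(w)}{4d\ell}\Big)\qquad\text{whenever }\rho_n(w)\le\bar\rho.\tag{11}$$
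Here $\rho_{n+1}$ uses the iterate that would follow if there were no restart. Take $\kappa>4(c_2+4)$.

*Step 3: points outside the focus region.* We claim that in each round $n$ of an epoch, some $w_0\in\mathcal K$ satisfies
$$\rho_n(w_0)<\bar\rho,\qquad R_{n-1}(w_0)\ge-3W.$$
For $n=1$, take $w_0=x_1=0$. For $n>1$, take the point that passed the test in round $n-1$. Then (10) gives $R_{n-1}(w_0)\ge-3W$, and (11) gives $\rho_n(w_0)\le4(c_2+3)d\ell<\bar\rho$. This proves the claim. Since $r_n(v_n(w_0))\ge-1/\lambda\ge-W$, we also have $R_n(w_0)\ge-4W$.

Now suppose $\rho_n(w)>\bar\rho$. The segment from $w_0$ to $w$ contains a point $w'$ with $\rho_n(w')=\bar\rho$. By (11), $R_n(w')<-4W$. Concavity then forces $R_n(w)<-4W$.

It follows that $R_n\le c_2W$ on all of $\mathcal K$. If the epoch ends in round $n$, then the failed test and (10) give $R_n<0$ inside the focus region as well. Only the last epoch can therefore contribute a positive amount, and
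$$\sum_{t\le T}r_t(v_t(w))\le c_2W\qquad(w\in\mathcal K).$$
Together with (8) and (5), this proves (b).

**Choice of parameters.** In (a), taking $b=\min\{1/3,\sqrt{X/T}\}$ gives $O(\ell^2\sqrt{TX})$. For finite $\beta$, taking $b=\min\{1/3,(X/(\beta T))^{1/3}\}$ gives $O\big(\ell^2(X+(\beta TX^2)^{1/3})\big)$. With (b) and the trivial bound, this yields $O(\ell^3\Psi)$. ∎

### 5.3 Proof of Theorem 2

In this proof, $\ell=\log(eT)$. Put
$$s=\frac1{\sqrt{80\ell}},\qquad\tau=\sqrt{\frac{20\ell}d},\qquad\mu_1=\frac{sd}{32\sqrt T},\qquad\mu_2=\frac C{2\tau T},\qquad\mu=\max\{\mu_1,\mu_2\}.$$
Let $z,z_1,z_2,\dots$ be uniform on $\{\pm1/\sqrt d\}^d$, and let $\zeta_t\sim N(0,s^2)$, all independent. For each fixed $y$,
$$\Pr\big(|z^\top y|>\tau\|y\|\big)\le2e^{-10\ell},\qquad\Pr\big(|\zeta_t|>\tfrac12\big)\le2e^{-10\ell}.\tag{12}$$
Note that $3Te^{-10\ell}<10^{-3}$.

We give four randomized adversaries, each forcing expected regret at least $\epsilon T/10$. Fixing the random choices then gives a deterministic adversary. Every $\sigma_t$ below is a constant function, so it affects the feedback but cancels in the regret. In each case we couple the real game with an idealized one that uses the same random variables, including those of the player.

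**Case 1: affine losses, no perturbation.** Let $\epsilon\le\min\{\mu_1,1/2\}$. Use $h_t(x)=-\epsilon z^\top x+\zeta_t$, unless some $|\zeta_t|>1/2$, in which case all losses are zero. The regret is always nonnegative.

In the idealized game the exception is omitted. There the regret of round $t$ against $z$ is $\epsilon(1-z^\top y_t)\ge\frac\epsilon2\min\{1,\|y_t-z\|^2\}$. The right side has mean at least $3\epsilon/16$ by Lemma 7. The two games differ with probability below $10^{-3}$, so the expected regret is at least $\epsilon T/10$.

**Case 2: affine losses with perturbation.** Let $\epsilon\le\min\{\mu_2,1/2\}$. Use $h_t(x)=-\epsilon z^\top x$. Set $\sigma_t\equiv\epsilon z^\top y_t$ if $|z^\top y_t|\le\tau$, and $\sigma_t\equiv0$ otherwise. Then $|f_t|\le1$, and the budget used is at most $\epsilon\tau T\le C$.

In the idealized game all feedback is zero, so the actions are independent of $z$. Its regret lies in $[0,2\epsilon T]$ and has mean $\epsilon T$. By (12), the games differ with probability below $10^{-3}$. The real regret is nonnegative, so its mean is at least $\epsilon T/10$.

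In the next two cases we assume
$$100\tau\le r\le\tfrac12,\qquad\epsilon/r\le\tfrac16,\qquad50\epsilon/r^2\le\beta.\tag{13}$$
For $a\in\mathcal K$, the functions of Lemma 6 are then $1$-Lipschitz and $\beta$-smooth, and they map $\mathcal K$ into $[0,1/2]$.

**Case 3: one valley, hidden by perturbations.** Assume (13) and $\epsilon r\le\mu_2$. In every round use the function $h$ of Lemma 6 with $a=r^2z$, $w=z$ and $\alpha=\epsilon/3$. Thus $h(z)\le\epsilon/2$. Define
$$\bar\varphi(y)=\epsilon\sqrt{1+r^2+\|y\|^2/r^2},$$
which does not depend on $z$.

Call $y$ *typical* if $|z^\top y|\le\tau\|y\|$. We have $\|y\|\le2r\varphi_a(y)/\epsilon$ and $\varphi_a\ge\epsilon$. So every typical $y$ satisfies
$$\varphi_a(y)+\nabla\varphi_a(y)^\top(z-y)=\frac{\epsilon^2}{\varphi_a(y)}\Big(r^2+\frac{1-r^2}{r^2}z^\top y\Big)\le\epsilon\Big(r^2+\frac{2\tau}r\Big)\le\frac\epsilon3 .$$
Hence $h(y)=\varphi_a(y)\ge\epsilon$ at typical points, and there
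$$|h(y)-\bar\varphi(y)|=\frac{2\epsilon^2|z^\top y|}{\varphi_a(y)+\bar\varphi(y)}\le2\epsilon r\tau\le\min\{C/T,\,1/2\}.$$

Set $\sigma_t\equiv\bar\varphi(y_t)-h(y_t)$ if $y_t$ is typical, and $\sigma_t\equiv0$ otherwise. This respects both the budget and $|f_t|\le1$.

In the idealized game the feedback is $\bar\varphi(y_t)$, so the actions are independent of $z$. By (12), they are all typical with probability at least $0.999$. On that event the games agree and the regret is at least $\epsilon T/2$. Since $h\ge0$, the regret is always at least $-\epsilon T/2$. Its mean is therefore at least $\epsilon T/10$.

**Case 4: many valleys, no perturbation.** Assume (13) and $\epsilon r\le\mu_1$. Let $J=\lfloor1/(4r^2)\rfloor\ge1/(8r^2)$. Split the rounds into $J$ consecutive phases, possibly empty, each of length at most $\lceil T/J\rceil$. Put
$$a_j=r(z_1+\dots+z_j),\qquad w=a_J.$$
Let $h^{(j)}$ be the function of Lemma 6 with center $a_j$, point $w$ and $\alpha=1.01\epsilon$. In phase $j$, use $h_t=h^{(j)}+\zeta_t$. If some $\|a_j\|>1$ or some $|\zeta_t|>1/2$, use zero losses throughout instead. This sequence is oblivious. Since $h^{(j)}\ge0$ and $h^{(j)}(w)\le1.02\epsilon$, the regret is always at least $-1.02\epsilon T$.

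In the idealized game, the feedback in phase $j$ is $\varphi_{a_j}(y_t)+\zeta_t$. For $t$ in that phase, $(y_t,a_j)$ is independent of $w-a_j$. By convexity,
$$\varphi_{a_j}(y_t)+\nabla\varphi_{a_j}(y_t)^\top(w-y_t)\le\epsilon+\nabla\varphi_{a_j}(y_t)^\top(w-a_j).$$
By Hoeffding's inequality and $Jr^2\le1/4$, the last term exceeds $\epsilon\tau/r$ with probability at most $e^{-10\ell}$. Otherwise (4) holds, because $\tau/r\le1/100$, and then $h^{(j)}(y_t)=\varphi_{a_j}(y_t)$.

The coordinates of $a_j$ are independent and subgaussian with variance proxy at most $1/(4d)$. Hence $\mathbb Ee^{d\|a_j\|^2}\le2^{d/2}$ and $\Pr(\|a_j\|>1)\le e^{-d/2}$. Condition (13) implies $J\le d$ and $d\ge10^5$. So the two games agree with probability at least $0.99$.

In the idealized game, condition on $a_{j-1}$, the earlier phases and the player's randomness. Then $z_j$ is still uniform. The vector $\hat z_t=(y_t-a_{j-1})/r$ is computed from at most
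$$T/J\le8r^2T\le\frac{s^2d^2}{128\epsilon^2}$$
noisy values of $\varphi_{a_{j-1}+rz_j}$. Also,
$$\varphi_{a_j}(y_t)-1.02\epsilon\ge\epsilon\big(0.4\min\{1,\|\hat z_t-z_j\|^2\}-0.02\big).$$
The right side is at most $0.38\epsilon$, and by Lemma 7 its mean is at least $0.13\epsilon$. The real expected regret is therefore at least $(0.13-0.01\cdot1.4)\epsilon T\ge\epsilon T/10$.

**Choice of parameters.** Let
$$r=\max\big\{100\tau,\ \sqrt{6\mu},\ (50\mu/\beta)^{1/3}\big\},$$
with $r=\infty$ if $\beta=0$. Since $X/T=O(\sqrt\ell\,\mu)$ and $\sqrt d=\sqrt{20\ell}/\tau$,
$$\frac\Psi T\le O(\ell)\min\Big\{1,\ \sqrt\mu,\ \mu+(\beta\mu^2)^{1/3},\ \frac\mu\tau\Big\}\le O(\ell)\min\Big\{1,\ \mu+\frac\mu r\Big\}.$$
If $r>1/2$, use Case 1 or 2 with $\epsilon=\min\{\mu,1/2\}$. If $r\le1/2$, then $\epsilon=\mu/r$ satisfies (13), and we use Case 3 or 4. In both situations $\Psi\le O(\ell)\,\epsilon T$, which proves the theorem. ∎

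## 6 Conclusion

Theorems 1 and 2 determine, up to powers of $\log T$, the minimax regret in the normalized model of [5]. The horizon and the budget combine into the single quantity $d\sqrt T+\sqrt d\,C$. Curvature multiplies this quantity by a factor of at most $\sqrt d$, which is determined by the smoothness. Oblivious and adaptive convex components give the same rate.

The results concern the Euclidean ball and a known budget. The exact logarithmic factors, and the dependence on smoothness for other convex bodies, are not settled here.

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

Set $Q_{n+1}=0$, which changes neither $Z_{n+1}$ nor $B_{n+1}$. Sums over $t$ below run up to $n+1$. Put $V=\nu\log(3(T+2)/\gamma)$ and $\Delta_t=B_t-B_{t-1}$.

If $Z_t^{1/2}B_{t-1}Z_t^{1/2}$ has eigenvalues $a_i>0$, then $Z_t^{1/2}B_tZ_t^{1/2}$ has eigenvalues $\max\{a_i,1\}$. Thus $B_t\succeq Z_t^{-1}$ and $0\preceq\Delta_t\preceq Z_t^{-1}$. Since $1-a\le\log(1/a)$,
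$$\langle\Delta_t,Z_t\rangle=\tfrac\nu N\sum_i(1-a_i)_+\le\operatorname{tr}_\nu\log B_t-\operatorname{tr}_\nu\log B_{t-1}.$$
As $B_{n+1}\preceq\frac{T+2}\gamma I$, we obtain $\sum_t\langle\Delta_t,Z_t\rangle\le V$.

Rule (3) is follow-the-regularized-leader with losses $L_t=\eta Q_t-\Delta_t/4$. The standard bound [12, Chapter 28] is
$$\sum_t\langle L_t,Z_t-U\rangle\le\mathcal R(U)-\mathcal R(Z_1)+\sum_t\sup_{Z\succ0}\big\{\langle L_t,Z_t-Z\rangle-D_{\mathcal R}(Z,Z_t)\big\},$$
where $D_{\mathcal R}$ is the Bregman divergence.

Put $P_t=Z_t^{1/2}L_tZ_t^{1/2}\succeq-I/2$. The supremum is attained at $Z^{-1}=Z_t^{-1}+L_t$ and equals
$$\operatorname{tr}_\nu\big(P_t-\log(I+P_t)\big)\le\operatorname{tr}_\nu P_t^2\le2\eta^2\operatorname{tr}_\nu M_t^2+\tfrac18\langle\Delta_t,Z_t\rangle .$$
Also $\mathcal R(U)-\mathcal R(Z_1)\le V$ and $\langle B_0,U\rangle\le\nu\le V$. Rearranging gives
$$\eta\sum_t\langle Q_t,Z_t-U\rangle\le2V+2\eta^2m^2T-\tfrac14\langle B_{n+1},U\rangle .$$
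Finally, $B_{n+1}\succeq Z_t^{-1}$ for all $t\le n+1$. ∎

### A.2 Proof of Lemma 2

Fix $w$, $I$ and $\Lambda\ge1$. The variables $a_t\xi_t(w)-\mathbb E_t[a_t\xi_t(w)]$ are conditionally subexponential martingale differences. By Bernstein's inequality, their sum over $I$ is $O(\sqrt{T\Lambda}+\Lambda)$ in absolute value, except with probability $2e^{-\Lambda}$.

Put $\omega_t=(|\xi_t(w)|/c_0-\log T)_+$. Then $\mathbb E_te^{\omega_t}\le1+2/T$, so $\sum_t\omega_t\le\Lambda+2$ except with probability $e^{-\Lambda}$. On this event, however the $e_t$ were chosen,
$$\sum_t|e_t\xi_t(w)|\le c_0^2\,(C\log T+\Lambda+2).$$

Take a union bound over all intervals and over a $T^{-c_0-1}$-net of $\mathcal K$ of size at most $(3T^{c_0+1})^d$. A value $\Lambda=O(d\ell)$ suffices. Moving from the net to an arbitrary point changes the sum by $O(1)$. Since $d\le T$, the total is $O(\ell\sqrt{dT}+\ell C)=O(\ell X/\sqrt d)$. ∎

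### A.3 Proof of Lemma 3

Write $s=1-\|x\|^2$ and $\bar Z=I-\Gamma(x)$, so that $Z(x)\bar Z=sI$.

(1) The first identity follows from (1) and tracelessness. Let $\bar Q=\frac12(\Gamma(g)+(g^\top x)I)$. Equation (1) gives $Z(x)Q=\bar Q\bar Z$. Hence
$$(Z(x)Q)^2=Z(x)Q\bar Q\bar Z=\tfrac14\big(\|g\|^2-(g^\top x)^2\big)sI=\tfrac14(g^\top Sg)I.$$

(2) We have $\langle Z(x)^{-1},Z(w)\rangle=2(1-x^\top w)/s$. Since $S^{-1}=I/s+xx^\top/s^2$, expansion gives
$$s^2\|S^{-1/2}(w-x)\|^2=(1-x^\top w)^2-s(1-\|w\|^2)\le(1-x^\top w)^2.$$

(3) Since $\|S^{1/2}x\|\le s$ and $S\preceq sI$, we have $\|y\|^2\le1-s+2bs+b^2s<1$.

Let $y'$ be uniform on $x+bS^{1/2}\mathcal K$. The divergence theorem gives $\bar g=\mathbb E\nabla h(y')$, where the gradient exists almost everywhere. By convexity,
$$h(w)\ge\mathbb E\big[h(y')+\nabla h(y')^\top(w-y')\big]\ge h(x)+\bar g^\top(w-x)-\mathbb E\big[\nabla h(y')^\top(y'-x)\big].$$
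It remains to bound the last expectation and $\mathbb Eh(y)-h(x)$. Each is at most $b$ by the Lipschitz condition. Both $y$ and $y'$ have mean $x$, and smoothness implies $(\nabla h(y')-\nabla h(x))^\top(y'-x)\le\beta b^2$. So each is also at most $\beta b^2$. ∎

### A.4 Proof of Lemma 4

The function $P(x,a)=a\,h(x/a)+2(a-1)$ is jointly convex on $\{a\ge\pi(x)\}$ and $1$-Lipschitz in $x$. For $a'\ge a\ge\pi(x)$,
$$|a'h(x/a')-a\,h(x/a)|\le(a'-a)+a\|x\|\Big(\frac1a-\frac1{a'}\Big)\le2(a'-a).$$
So $P$ is nondecreasing and $4$-Lipschitz in $a$. Therefore $\tilde h(x)=\min_{a\ge\pi(x)}P(x,a)$ is convex and $5$-Lipschitz. The remaining claims follow from
$$\tilde h(x)-h(x/\pi(x))=(\pi(x)-1)\big(h(x/\pi(x))+2\big).\qquad∎$$

### A.5 Proof of Lemma 5

The function $F$ is convex and $1$-Lipschitz, which gives the first two claims. By mollification, we may assume that $\phi$ is smooth with bounded Hessian. Let $\gamma_s$ be the density of $N(0,s^2I)$.

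(1) The function $\psi(s)=\mathbb E\phi(su)$ is convex, and $\psi'(s)=s\,\mathbb E\operatorname{tr}\nabla^2\phi(su)\le\sqrt d$. Put $s=1/(1-\theta)$. Convexity gives $F(\theta v)\le\theta\phi(v)+(1-\theta)\psi(s)$, that is,
$$F(0)-\phi(v)\le\frac{F(0)-F(\theta v)}\theta+\frac{\psi(s)-\psi(1)}{s-1}.$$
The last fraction is at most $\psi'(s)$. Treating $\|z\|^2\le1/\theta$ and $\|z\|^2>1/\theta$ separately gives
$$\gamma_s(z)\le e\,\gamma_1(z)+2^de^{-1/(4\theta)}\gamma_2(z).$$
Integrating against $\operatorname{tr}\nabla^2\phi\ge0$, we obtain
$$\psi'(s)\le3\operatorname{tr}H+\sqrt d\,2^de^{-25d\ell}\le3\operatorname{tr}H+1/T.$$

(2) Let $k=100\ell$ and $\|a\|^2\le1/k$. Treating $a^\top z\ge-1$ and $a^\top z<-1$ separately gives
$$\gamma_1(z)\le5\gamma_1(z-a)+e^{-k/2}\gamma_1(z+ka).$$
Integrate against $\nabla^2\phi\succeq0$. Since $\nabla^2F(x)=\mathbb E[\nabla\phi(x+u)u^\top]\preceq I$ for every $x$, this yields $H\preceq5\nabla^2F(a)+e^{-k/2}I$. Taylor's formula on the segment from $0$ to $\theta v$ now gives
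$$F(\theta v)\ge F(0)+\theta\nabla F(0)^\top v+\tfrac{\theta^2}{10}\big(v^\top Hv-e^{-k/2}\|v\|^2\big).$$
The claim follows because $\theta\|v\|^2e^{-k/2}\le Te^{-50\ell}\le1/T$. ∎

### A.6 Proof of Lemma 6

Let
$$P(x)=\alpha+\frac{\epsilon}{100}+\frac{25\epsilon}{r^2}\|x-w\|^2,$$
and let $h$ be the largest convex function below $\min\{\varphi_a,P\}$. Then $0\le h\le\varphi_a$ and $h(w)\le\alpha+\epsilon/100$.

The convex conjugate of $h$ is $\max\{\varphi_a^*,P^*\}$. Both $\varphi_a$ and $P$ are convex and $(50\epsilon/r^2)$-smooth. Their conjugates, and hence $h^*$, are therefore $r^2/(50\epsilon)$-strongly convex. So $h$ is $(50\epsilon/r^2)$-smooth. The domain of $h^*$ lies in that of $\varphi_a^*$, which lies in the ball of radius $\epsilon/r$. So $h$ is $(\epsilon/r)$-Lipschitz.

Suppose (4) holds. The tangent plane of $\varphi_a$ at $y$, evaluated at any $x$, is then at most $\alpha+(\epsilon/r)\|x-w\|$. By the AM–GM inequality, this is at most $P(x)$. The plane also lies below $\varphi_a$, and hence below $h$. Thus $h(y)=\varphi_a(y)$. ∎

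### A.7 Proof of Lemma 7

Let $z^{(i)}$ be $z$ with its $i$th sign flipped. We claim that for all $y\in\mathcal K$,
$$\sum_i\big(\psi_z(y)-\psi_{z^{(i)}}(y)\big)^2\le32\epsilon^2/d.$$
In the linear case the sum is at most $4\epsilon^2/d$. For the bowl, put $\xi=(y-a)/r$. The $i$th term is at most
$$\frac{16\epsilon^2\xi_i^2}{d\,(1+\|\xi-z\|^2)},$$
and $\|\xi\|^2\le2(1+\|\xi-z\|^2)$. This proves the claim.

Let $P_z$ be the law of the interaction. By the chain rule, the average of $\mathrm{KL}(P_z\|P_{z^{(i)}})$ over $z$ and $i$ is at most
$$\frac{s^2d^2}{128\epsilon^2}\cdot\frac{32\epsilon^2}{2s^2d^2}=\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So the expected fraction of indices with $\hat z_iz_i\le0$ is at least $3/8$. Each such index contributes at least $1/d$ to $\|\hat z-z\|^2$, so this fraction is at most $\min\{1,\|\hat z-z\|^2\}$. ∎
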